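# How Many LRU Lists Does LLM Serving Need? From Workflow Quotas to Sharp Worst-Case Bounds in the Mean-Field Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-turn large language model (LLM) servers commonly keep their key-value (KV) caches in one or a few least-recently-used (LRU) lists. Gao, Simchi-Levi, and Yao introduced a multi-turn conversation model and showed that, in its mean-field limit, an optimally sized list for each workflow does at least as well as one shared list. We determine how far such designs can be improved.

Let $\Gamma(J,K)$ be the largest amount, over all instances of their model with at most $J$ workflows, by which the best policy with $K$ lists falls short of the best online policy in mean-field hit ratio. Policies know the workload distribution and do not prefetch. A $K$-list policy may route sessions and resize its lists adaptively, but must evict in recency order within each list. We prove that
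$$\Gamma(J,K)=\Theta\big(\min\{1/K,\;J^2/K^2\}\big),$$
with sharp constants on both sides of the transition at $K\asymp J^2$. As $K\to\infty$, the loss is asymptotic to $1/(2K)$ if $J^2/K\to\infty$, and to $\pi^2J^2/(54K^2)$ if $J^2/K\to0$. Static quotas with randomized, turn-dependent routing attain these rates. For every $J$ and $K$, one universal ladder of retention times, scaled to the workload, gives $\Gamma(J,K)\le1/(K+1)$.

## 1. Introduction

In the price lists collected by Gao, Simchi-Levi, and Yao (2026), six LLM providers discount an input token by 90% to 98% when its KV state is already cached. The *hit ratio*, which is the share of requested KV blocks served from memory, therefore bears directly on the cost of a service. This paper asks how much hit ratio a server gives up by organizing its memory as a small number of LRU lists.

### 1.1. Improving on Workflow Quotas

Gao et al. (2026) compute the limiting hit ratio of LRU in a multi-turn conversation model (MCM) when traffic and memory grow in proportion. They then propose workflow-aware quota LRU (WAQ-LRU), which gives each of $J$ workflows a separate list and optimizes the list sizes.

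Their guarantee is that WAQ-LRU is no worse than LRU. It does not compare either policy with the online optimum, and Example 1 shows that this gap can approach 100 percentage points. The server could, however, keep the same data structure and change which sessions enter which list.

> *Question 1: How close to the optimal online hit ratio can a server with $K$ LRU lists always come?*

### 1.2. The Limits of List-Based Eviction

There are many ways to refine such a design. The router can inspect conversation histories and the state of the cache. Quotas can change after every request, and a session can be split among lists. A useful lower bound has to cover all of these.

> *Question 2: What loss is unavoidable for every $K$-list policy, and how does it depend on the number of workflows?*

The answers depend on a particular feature of the MCM. All turns of one workflow share an interarrival distribution, while their continuation probabilities may differ. The shared distribution makes the loss quadratic in $1/K$ for fixed $J$. The differences among turns mean that no fixed number of lists is always optimal, even for one workflow.

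### 1.3. Main Contributions

All results concern the additive loss in the MCM, with memory tending to infinity first. Policies know the workload distribution, do not observe when a conversation ends, and do not prefetch.

1. ***A Universal Guarantee.*** Turn-aware quota LRU with $K$ lists loses at most $1/(K+1)$, up to an arbitrarily small term, on every instance. The ratios of its retention times depend only on $K$.

2. ***Lower Bounds for Adaptive Policies.*** We construct instances on which every policy that evicts in recency order within each of $K$ lists loses $\Omega(\min\{1/K,J^2/K^2\})$. Thus about $\sqrt K$ workflows already force a loss of order $1/K$. These instances have sharply peaked interarrival distributions that depend on $J$ and $K$.

3. ***Sharp Constants.*** The upper and lower bounds match in order for all $J$ and $K$. Their leading constants also match on both sides of the transition, where they equal $1/2$ and $\pi^2/54$.

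**Organization.** Section 2 discusses prior work, and Section 3 defines the model. Section 4 states the main theorem. Sections 5 and 6 present the upper and lower bounds, and Section 7 concludes. Proofs are in the appendices.

### 1.4. Notation

We write $z_+=\max\{z,0\}$, and $a\sim b$ when $a/b\to1$. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless stated otherwise.

## 2. Prior Work

### 2.1. KV-Cache Management for Multi-Turn Serving

The closest work is Gao et al. (2026), whose model and tagged-session analysis we use. Zhang et al. (2025) prove that LRU is optimal for average latency in a homogeneous Markovian conversation model. Miao et al. (2026) study routing and retention through a fluid linear program with shadow prices, and give an asymptotically optimal policy in a discrete-time model. Their policy is free to choose which idle caches to evict.

On the systems side, Fang et al. (2026) route blocks to four queues with learned priorities, and Liu et al. (2026) find LRU hard to beat on production traces. To our knowledge, the worst-case loss from limiting the number of lists has not been determined before.

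### 2.2. Partitioned and Timer-Based Caches

The description of a large LRU cache by a time-to-live (TTL) goes back to Fagin (1977) and Che et al. (2002). Qureshi and Patt (2006), Chu et al. (2016), and Tan et al. (2018) compare shared and partitioned caches. Talus (Beckmann and Sanchez 2015) splits one stream at random to convexify its miss curve, and our randomized routing uses the same idea.

Dehghan et al. (2016) and Ferragut et al. (2016) optimize a separate timer for each object. Panigrahy et al. (2022) and Carrasco et al. (2024) bound general nonanticipative policies. Our formula for the unrestricted optimum, Proposition 1(b), is a routine relative of these results and of the fluid bound of Miao et al. It serves only as the benchmark.

### 2.3. Approximation by Finite Menus

Once memory has a price, choosing a TTL is a rent-or-buy problem (Karlin et al. 1994). Choosing $K$ TTLs for many kinds of sessions is then a finite-menu problem. Losses of order $1/K^2$ are classical in priority service and nonlinear pricing (Wilson 1989, Bergemann et al. 2015). They also arise in approximating convex curves by polygons (McClure and Vitale 1975, Rote 1992). Our exponent for one workflow has the same source.

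The new elements are the transition at $K\asymp J^2$, the two constants, the universal ladder, and the extension of the lower bounds to adaptively managed lists.

## 3. The Model

### 3.1. The Multi-Turn Conversation Model

We recall the model of Gao et al. (2026). Memory holds $N$ blocks. Conversations of workflow $c\in\{1,\dots,J\}$ arrive in a stationary Poisson process of rate $N\lambda_c$, and their labels are observed.

Such a conversation has $M_c$ turns. The interarrival times (IATs) between its turns are i.i.d., with finite mean and a Lipschitz distribution function $F_c$ satisfying $F_c(0)=0$. Turn $j$ adds a positive integer number $Z_{c,j}$ of blocks and requests the whole session, whose size is $R_{c,j}=Z_{c,1}+\dots+Z_{c,j}$.

The turn count, the IAT sequence, and the increment sequence are mutually independent, as are different conversations. The terminal size $R_{c,M_c}$ has a finite exponential moment. Put
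$$s_{c,j}=\mathbb P(M_c\ge j),\qquad r_{c,j}=\mathbb E[R_{c,j}],\qquad \Lambda=\sum_{c,j}\lambda_cs_{c,j}r_{c,j}.$$
Blocks are requested at rate $N\Lambda$.

### 3.2. Policies and the Hit Ratio

At each turn, also called an *access*, a policy chooses which blocks of the session to keep. It may evict blocks at any time, and it may hold at most $N$ of them. An evicted block cannot return before the next access of its conversation. That access reuses the longest resident prefix.

An *online* policy may use the model primitives, the observed history, and independent randomization. It is not told that a conversation has ended.

Starting with an empty cache at time zero, define the hit ratio of a policy $\pi$ by
$$h^{\pi,(N)}=\limsup_{L\to\infty}\frac{\mathbb E[\text{blocks reused during }[0,L]]}{N\Lambda L}.$$
This long-run form of the hit ratio also covers nonstationary policies.

**Definition 1 ($K$-List Policy).** An online policy is a *$K$-list policy* if it satisfies two conditions.

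1. At each access, it assigns every kept block of that session to one of $K$ lists. The assignment lasts until the block's next access or eviction.
2. It never evicts a block while retaining a less recently accessed block of the same list.

Routing, list sizes, and eviction times are otherwise unrestricted. The class contains LRU ($K=1$), WAQ-LRU ($K=J$), and their variants with admission control or adaptive quotas. It excludes reordering idle blocks within a list.

**Definition 2 (Worst-Case Loss).** Let $h^{\rm on}=\limsup_{N\to\infty}\sup_\pi h^{\pi,(N)}$, where the supremum is over online policies. Define $h^K$ in the same way over $K$-list policies. Then
$$\Gamma(J,K)=\sup\{h^{\rm on}-h^K:\ \text{MCMs with at most }J\text{ workflows}\}.$$

The function $\Gamma$ is nondecreasing in $J$ and nonincreasing in $K$.

### 3.3. Turn-Aware Quota LRU

The *type* of an access is the pair $\theta=(c,j)$ of its workflow and turn index. Our upper bounds use the following static policies.

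**Algorithm 1 (TAQ-LRU).** The parameters are quotas $\alpha_1,\dots,\alpha_K$ summing to one and routing probabilities $q_{\theta,k}$ with $\sum_kq_{\theta,k}\le1$. On a type-$\theta$ access:

1. Serve the turn, and remove the session from its current list if it is resident.
2. With probability $q_{\theta,k}$, put the enlarged session at the most recent end of list $k$. With the remaining probability, discard it.
3. While the chosen list $k$ exceeds $\lfloor\alpha_kN\rfloor$ blocks, evict its least recent session.

WAQ-LRU is the special case in which type $(c,j)$ always enters list $c$.

### 3.4. TTL Plans and Prices

For $\theta=(c,j)$ with $s_{c,j}>0$, define the weight and the continuation probability
$$w_\theta=\lambda_cs_{c,j}r_{c,j}/\Lambda,\qquad p_\theta=s_{c,j+1}/s_{c,j}.$$
The weights sum to one. Type-$\theta$ accesses form a Poisson process with i.i.d. sizes, and they request blocks at rate $N\Lambda w_\theta$.

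The *reuse time* $X$ of an access is the time until its conversation's next access, or $\infty$ if there is none. The model gives
$$\mathbb P(X\le T)=H_\theta(T):=p_\theta F_c(T).\tag{1}$$
This remains true conditionally on all other conversations, the conversation's own history through this access, and the policy's randomization. Put
$$G_\theta=1-H_\theta,\qquad m_\theta(T)=\mathbb E[\min\{X,T\}]=\int_0^TG_\theta(s)\,ds,\qquad C=1/\Lambda.$$

**Definition 3 (Plan).** A *plan* $x$ consists of finitely many masses $x_{\theta,T}>0$, indexed by types and TTLs $T>0$, with $\sum_Tx_{\theta,T}\le w_\theta$. Unassigned mass has TTL zero. The hit value and memory of the plan are
$$h(x)=\sum x_{\theta,T}H_\theta(T),\qquad m(x)=\sum x_{\theta,T}m_\theta(T).$$
The plan is *feasible* if $m(x)\le C$. Its *menu* is the set of positive TTLs that it uses.

For a memory price $\nu\ge0$ and a finite menu $S$, define
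$$v^\nu_\theta(T)=H_\theta(T)-\nu m_\theta(T),\qquad V^\nu_\theta=\sup_{T\ge0}v^\nu_\theta(T),\qquad \rho^\nu_\theta(S)=V_\theta^\nu-\max_{T\in S\cup\{0\}}v^\nu_\theta(T).$$
We call $\rho_\theta^\nu(S)$ the *regret* of the menu, and $V_\theta^\nu-v_\theta^\nu(T)$ the regret of the TTL $T$. Rescaling time turns any positive price into $\nu=1$, in which case we drop the superscript.

Every feasible plan satisfies
$$h(x)\le\nu C+\sum_\theta w_\theta V^\nu_\theta,\tag{2}$$
even when the sum is restricted to the types that $x$ uses.

## 4. The Worst-Case Loss of $K$ LRU Lists

We first state the main result and then the reduction on which it rests. The proofs for this section are in Appendix A.

**Theorem 1 (Sharp Worst-Case Loss).** *For all $J,K\ge1$,*
$$\Gamma(J,K)\le\frac1{K+1}\qquad\text{and}\qquad\Gamma(J,K)=\Theta\Big(\min\Big\{\frac1K,\frac{J^2}{K^2}\Big\}\Big).$$
*Along any sequence of pairs $(J,K)$ with $K\to\infty$,*
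$$\Gamma(J,K)\sim\begin{cases}\dfrac1{2K}&\text{if }J^2/K\to\infty,\\[2ex]\dfrac{\pi^2}{54}\,\dfrac{J^2}{K^2}&\text{if }J^2/K\to0.\end{cases}$$
*TAQ-LRU, with parameters chosen from the primitives, achieves all the upper bounds up to an arbitrarily small additive term.*

Consequently, guaranteeing a loss of at most $\varepsilon\in(0,1/2)$ on all instances with at most $J$ workflows takes $\Theta(\min\{1/\varepsilon,\,J/\sqrt\varepsilon\})$ lists. With the $J$ lists that WAQ-LRU already maintains, the best possible worst-case loss is $\Gamma(J,J)\sim1/(2J)$. The familiar LRU cliff shows that WAQ-LRU itself has worst-case loss one.

**Example 1.** Take one workflow with unit increments, a constant continuation probability $p<1$, IATs uniform on $[1,1+\xi]$, and $\Lambda=1$. By Theorem 1 of Gao et al. (2026), the limiting LRU hit ratio is $pF(t)$, where $t$ solves $\int_0^t(1-pF)=1$. Here $t=1$, so LRU and WAQ-LRU both have limit zero.

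Assigning TTL $1+\xi$ to a fraction $1/(1+\xi)$ of the traffic respects the memory constraint. Proposition 1 below then gives $h^{\rm on}\ge p/(1+\xi)$, which can be arbitrarily close to one. Adding workflows of negligible rate gives the same conclusion for every $J$.

**Proposition 1 (From Policies to Plans).**

*(a) For every feasible plan $x$ with at most $K$ menu entries and every $\varepsilon>0$, some TAQ-LRU policy $\pi$ with $K$ lists satisfies $\liminf_Nh^{\pi,(N)}\ge h(x)-\varepsilon$.*

*(b) $h^{\rm on}=\sup\{h(x):x\text{ is feasible}\}$.*

*(c) If there are finitely many types and the IATs are bounded, then*
$$h^K\le C+\sup_{|S|\le K}\sum_\theta w_\theta\max_{T\in S\cup\{0\}}v_\theta(T).$$

Part (c) is what handles adaptivity. The TTL of an adaptively managed list can vary over time, but eviction times within the list are monotone in insertion times. For most short time windows, the blocks inserted during the window therefore receive nearly the same TTL. Within such a window, the policy has a menu of only $K$ entries.

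## 5. Hit Ratio Guarantees for TAQ-LRU

By Proposition 1(a) and (b), it suffices to construct good plans with small menus. The proofs for this section are in Appendix B.

### 5.1. Any Number of Workflows

Define the *harmonic ladder*
$$\tau_k=\frac1K+\frac1{K-1}+\dots+\frac1{K+1-k},\qquad k=1,\dots,K.$$

**Theorem 2 (A Universal Menu).** *For every MCM, every $K\ge1$, and every $\eta>0$, there are $\nu>0$ and a feasible plan $x$ with menu contained in $\{\tau_1/\nu,\dots,\tau_K/\nu\}$ such that*
$$h(x)\ge h^{\rm on}-\frac1{K+1}-\eta.$$

For three lists, for example, the TTLs are in the ratio $2:5:11$. Fitting the menu to the workload improves the guarantee by a factor approaching two.

**Proposition 2 (A Fitted Menu).** *For all $J$ and all $K\ge4$,*
$$\Gamma(J,K)\le\frac1{2K-3-2\ln(2K)}+\frac1{4K^2}.$$

### 5.2. Few Workflows

**Proposition 3 (The Quadratic Regime).** *For $K\ge J$,*
$$\Gamma(J,K)\le\frac{\pi^2J^2}{54K^2}\Big(1+O\big(\sqrt{J/K}\big)\Big).$$

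The proof uses the IAT distribution $F$ shared by the turns of a workflow. At price one, a turn with continuation probability $p$ has value
$$v_p(T)=pA(T)-T,\qquad A(T)=F(T)+\int_0^TF(s)\,ds.\tag{3}$$
Each TTL is thus a line in $p$, and a menu approximates the upper envelope of these lines.

After the substitution $p=\sin\gamma$, the envelope can be represented by a staircase of length at most $\pi$, whatever $F$ is. Sampling this staircase at spacing $d$ gives expected regret at most about $d^2/54$. Taking $d\approx\pi J/K$ produces the constant. A final splicing step enforces the memory constraint with few additional lists.

## 6. Lower Bounds for All $K$-List Policies

**Proposition 4 (Matching Instances).** *Let $K\to\infty$.*

*(a) If $J^2/K\to0$, then $\Gamma(J,K)\ge(1-o(1))\,\pi^2J^2/(54K^2)$.*

*(b) If $J^2/K\to\infty$, then $\Gamma(J,K)\ge(1-o(1))/(2K)$.*

The proof is in Appendix C. Each workflow has an IAT distribution with $n$ relevant peaks, and the best TTL for turn $i$ ends just after peak $i$. Sessions grow at the rate that gives all turns equal weight. Different workflows have interlaced peaks.

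Stopping at the wrong peak costs order $1/n^2$, while overshooting the right peak costs an amount proportional to the overshoot. When $n$ is a large multiple of $K/J$, there are too few lists for the $Jn$ peaks. A typical type then pays the smaller of $1/n^2\asymp J^2/K^2$ and an overshoot of order $1/K$. This explains the transition at $K\asymp J^2$.

## 7. Conclusion

In the mean-field MCM, the worst-case cost of having only $K$ LRU lists is $\Theta(\min\{1/K,J^2/K^2\})$. Static quotas with randomized routing by workflow and turn attain it. Away from the transition, no adaptive management of the lists improves even the leading constant.

We have not determined the constant when $J^2/K$ has a finite positive limit, or the exact values for small $K$. The lower bounds use IAT distributions whose Lipschitz constants are not bounded uniformly in $K$, so smoother families may need fewer lists. Finite memory and unknown primitives are also outside our analysis.

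## Appendix A. Proofs of Results in Section 4

### A.1. Proof of Proposition 1(a)

We adapt the tagged-session argument of Gao et al. (2026) to sessions that change lists. Assume $\varepsilon<1$, and use one list for each menu entry $T_k$. Set $q_{\theta,k}=(1-\varepsilon)x_{\theta,T_k}/w_\theta$. By feasibility, we can choose quotas with
$$\alpha_k\ge\Lambda\sum_\theta x_{\theta,T_k}m_\theta(T_k)>0.$$

Tag an access of size $R$ that is routed to list $k$ at time $a$. Consider the accesses of other conversations during $(a,a+t]$ that are routed to list $k$ and have no successor by time $a+t$. Let $D(t)$ be their total size. Until the tagged conversation returns, at most $D(t)$ blocks precede it in the list. Hence it is not evicted by age $T_k$ on the event
$$R+\sup_{t\le T_k}D(t)\le\lfloor\alpha_kN\rfloor.\tag{4}$$

By Slivnyak's theorem, the other conversations form an independent copy of the stationary traffic. This traffic is a superposition of $N$ i.i.d. copies of the traffic for $N=1$.

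The process $D$ is cumulative insertions minus cumulative departures by reuse. Each of these two processes is nondecreasing and is a sum of $N$ i.i.d. processes with a finite continuous mean. The law of large numbers and monotonicity give, uniformly on $[0,T_k]$ in probability,
$$\frac{D(t)}N\to(1-\varepsilon)\Lambda\sum_\theta x_{\theta,T_k}m_\theta(t)\le(1-\varepsilon)\alpha_k.$$

The probability of (4) does not depend on $a$ and tends to one. The tagged reuse time is independent of $(R,D)$. Weighting by $R$ and applying dominated convergence yields $\liminf_Nh^{\pi,(N)}\ge(1-\varepsilon)h(x)$. ∎

### A.2. Proof of Proposition 1(b)

Part (a) gives one inequality. For the other, fix an online policy and evict everything at time $L$.

For each block of each access in $[0,L]$, let $\tau$ be the age at which the block would be evicted if its conversation never returned. Put $\tau=0$ if it is not kept. This hypothetical run agrees with the real run until the conversation returns. The block therefore stays for time $\min\{X,\tau\}$ and is reused only if $X\le\tau$.

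The variable $\tau$ is determined by the information on which (1) may be conditioned. So the expectation of the block's reuse indicator minus $\nu$ times its residence time is at most $V^\nu_\theta$. The expected number of type-$\theta$ blocks is $N\Lambda w_\theta L$, and total residence time is at most $NL$. Hence
$$h^{\pi,(N)}\le\nu C+\sum_\theta w_\theta V_\theta^\nu\qquad\text{for all }\nu\ge0.$$

The sum on the right equals $\sup_x\{h(x)-\nu m(x)\}$. The set of plans is convex, and the empty plan has memory $0<C$. By Lagrangian duality, the infimum of the right side over $\nu$ is the supremum of $h(x)$ over feasible plans. ∎

### A.3. Proof of Proposition 1(c)

Fix a $K$-list policy, a number $\delta>0$, and a horizon $L$ that is a multiple of $\delta$. Let $\mathcal G=\{0,\delta,\dots,\bar T\}$, where $\bar T$ is a multiple of $\delta$ that bounds all IATs.

Treat each stay of a block in a list separately. Its *gain* is its reuse indicator minus its residence time, both counted up to time $L$. Put
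$$\varphi(X,T)=\mathbf 1\{X\le T\}-\min\{X,T\},$$
so that $\mathbb E\,\varphi(X,T)=v_\theta(T)$.

**Step 1: One TTL per list and window.** Window $i$ is the interval $[i\delta,(i+1)\delta)$. Let $\sigma_{k,i}$ be the first eviction time of a block that entered list $k$ at or after time $i\delta$, capped at $L$. These times are nondecreasing in $i$. Their increments $\Delta_{k,i}=\sigma_{k,i+1}-\sigma_{k,i}$ satisfy $\sum_i\Delta_{k,i}\le L$.

Consider a block that enters list $k$ during window $i$, and put $T=\sigma_{k,i+1}-i\delta$. By Definition 1, the block is reused by time $L$ only if $X\le T$. It is not evicted before $\sigma_{k,i}$, so its residence time is at least $\min\{X,T\}-\Delta_{k,i}-\delta$. Its gain is thus at most $\varphi(X,T)+\Delta_{k,i}+\delta$.

If $\Delta_{k,i}\le1$, obtain $T_{k,i}\in\mathcal G$ by rounding $T$ up to a multiple of $\delta$ and capping it at $\bar T$. This reduces $\varphi$ by at most $\delta$. If $\Delta_{k,i}>1$, set $T_{k,i}=0$ and bound the gain by one. In both cases,
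$$\text{gain}\le\varphi(X,T_{k,i})+\min\{\Delta_{k,i},1\}+2\delta.\tag{5}$$

**Step 2: Fluctuations.** In the rest of this proof, implied constants may depend on $\delta$, $K$, and the instance, but not on $N$, $L$, or the policy.

Let $y_{e,k}$ be the number of blocks that access $e$ places in list $k$. For a fixed $T\in\mathcal G$, put
$$\xi_{k,i}(T)=\sum_{e\text{ in window }i}y_{e,k}\big(\varphi(X_e,T)-v_{\theta(e)}(T)\big).$$
The information on which (1) may be conditioned at $e$ determines $y_{e,k}$ and every earlier summand. The summands are therefore orthogonal. Since $y_{e,k}$ is at most the session size, $\mathbb E\,\xi_{k,i}(T)^2=O(N)$.

Let $Y_{\theta,i}$ be the total size of type-$\theta$ accesses in window $i$. It is compound Poisson, with mean $N\Lambda w_\theta\delta$ and variance $O(N)$.

**Step 3: Summation.** Write $S_i=\{T_{1,i},\dots,T_{K,i}\}$. By (5), the total gain of the blocks inserted in window $i$ is at most
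$$\sum_\theta Y_{\theta,i}\Big(\max_{T\in S_i\cup\{0\}}v_\theta(T)+\sum_k\min\{\Delta_{k,i},1\}+2\delta\Big)+\sum_k\sum_{T\in\mathcal G}|\xi_{k,i}(T)|.$$
The expression in parentheses lies in $[0,K+1+2\delta]$. Replacing each $Y_{\theta,i}$ by its mean therefore changes the expectation by $O(\sqrt N)$.

Let $\Psi$ be the supremum in part (c). Summing over the $L/\delta$ windows bounds the expected total gain by
$$N\Lambda L\big(\Psi+(K+2)\delta\big)+O(L\sqrt N).$$
Total residence time is at most $NL$, so
$$h^{\pi,(N)}\le C+\Psi+(K+2)\delta+O(N^{-1/2})$$
uniformly over $K$-list policies. Let $N\to\infty$ and then $\delta\to0$. ∎

### A.4. Proof of Theorem 1

Theorem 2 and Propositions 2–4 give the upper bounds and both asymptotic formulas. Each upper bound is proved by constructing a plan, so Proposition 1(a) gives the statement about TAQ-LRU. It remains to prove the uniform lower bound.

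Since $\pi^2/54>1/6$, Proposition 4(a) provides $\delta>0$ such that $\Gamma(J,K)\ge J^2/(6K^2)$ whenever $J^2\le\delta K$.

If $J^2>\delta K\ge1$, apply this bound with $\lfloor\sqrt{\delta K}\rfloor$ workflows to obtain $\Gamma(J,K)\ge\delta/(24K)$. If $\delta K<1$, then $\Gamma(J,K)\ge\Gamma(1,\lceil1/\delta\rceil)$, which is a positive constant. ∎

## Appendix B. Proofs of Results in Section 5

By Proposition 1(b), it suffices to compete with an arbitrary feasible plan $x^\circ$. We keep only the finitely many types that $x^\circ$ uses. Their total weight is at most one.

### B.1. Proof of Theorem 2

**Lemma B.1 (Choosing a Price).** *Suppose each type has finitely many options, each with a hit value in $[0,1]$ and a nonnegative memory value. Suppose these values are continuous in $\nu>0$, and that one option is always $(0,0)$. For every $\eta>0$, there are a price $\nu$ and a fractional assignment of the weights to options maximizing $\text{hit}-\nu\cdot\text{memory}$, with total memory $m=C-\eta/\nu$.*

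*Proof.* There are finitely many pure assignments, and each is optimal on a closed subset of $(0,\infty)$. So the set of prices at which some optimal pure assignment has $m+\eta/\nu\le C$ is closed. The same holds with the inequality reversed.

The first set contains all large prices, because optimal options have memory at most $1/\nu$. The second contains all small prices. The two sets cover the connected space $(0,\infty)$, so they intersect. At a common price, mix the two assignments. ∎

**Lemma B.2 (The Harmonic Ladder).** *Let $G:[0,\infty)\to[0,1]$ be nonincreasing, and put $v(T)=1-G(T)-\int_0^TG$ and $\tau_0=0$. Then*
$$\max_{0\le k\le K}v(\tau_k)\ge\sup_{t\ge0}v(t)-\frac1{K+1}.$$

*Proof.* Put $\varepsilon=1/(K+1)$ and $\delta_k=\tau_k-\tau_{k-1}=1/(K+1-k)$. Suppose some $t$ satisfies $v(t)>v(\tau_k)+\varepsilon$ for all $k$. Define the nonincreasing function
$$Q(s)=G(t)+\varepsilon+\int_s^tG.$$
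The supposition says that $Q(\tau_k)<G(\tau_k)$ for every $k$. Thus $Q(0)<1$, and
$$Q(\tau_{k-1})\ge Q(\tau_k)+\delta_kG(\tau_k)>(1+\delta_k)Q(\tau_k).$$
Induction gives $Q(\tau_k)<(K+1-k)\varepsilon$.

If $t\ge\tau_K$, then $G(t)+\varepsilon=Q(t)<\varepsilon$, which is impossible. Otherwise $t\in[\tau_{k-1},\tau_k)$ for some $k$, and $G(t)=Q(t)-\varepsilon<(K+1-k)\varepsilon$. Then $v(t)-v(\tau_k)\le\delta_kG(t)<\varepsilon$, a contradiction. ∎

*Proof of Theorem 2.* Give each type the options $\tau_0/\nu,\dots,\tau_K/\nu$. Their hit and memory values are continuous in $\nu$. Lemma B.1 supplies a price $\nu$ and a feasible plan $x$ with $\nu m(x)=\nu C-\eta/2$.

Lemma B.2, applied to $G_\theta(\cdot/\nu)$, and inequality (2) give
$$h(x)\ge\sum_\theta w_\theta V_\theta^\nu-\frac1{K+1}+\nu m(x)\ge h(x^\circ)-\frac1{K+1}-\frac\eta2.$$
Choose $x^\circ$ with $h(x^\circ)\ge h^{\rm on}-\eta/2$. ∎

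### B.2. Reduction to Step Instances

For Propositions 2 and 3, we simplify the instance further. First scale $x^\circ$ down slightly so that $m(x^\circ)<C$. Choose a finite mesh $\mathcal T$ containing zero and the menu of $x^\circ$. Replace $F_c(t)$ by $F_c(\max\{T\in\mathcal T:T\le t\})$, and multiply every $p_\theta$ by a number slightly below one. Keep the weights and $C$ unchanged.

These changes lower each $H_\theta$ and raise each $m_\theta$. A plan that is feasible afterward is therefore feasible in the original instance, with at least the same hit value. If the mesh is fine enough and the multiplier is close enough to one, then $x^\circ$ stays feasible and loses arbitrarily little.

We may thus work with plans for a *step instance*. It has finitely many types, all $p_\theta<1$, and step functions $F_c\le1$ with $F_c(0)=0$. Each $v_\theta^\nu$ attains its maximum over $[0,\infty)$ at a point of $\mathcal T$.

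### B.3. Proof of Proposition 2

Put $\ell=1+2\ln(2K)$ and $\varepsilon=1/(2K-2-\ell)$, which is positive for $K\ge4$. Apply Lemma B.1 with options $\mathcal T$ and $\eta=\varepsilon$, and rescale time so that the resulting price is one. We obtain a plan $x$ that uses only maximizers of the $v_\theta$. It has $m(x)=C-\varepsilon$, and (2) gives $h(x)\ge h(x^\circ)-\varepsilon$.

**Step 1: Survival at an optimal TTL.** Let $t$ maximize $v_\theta$, and write $G=G_\theta$. For $s\le t$, put $Q(s)=G(t)+\int_s^tG$. The inequality $v_\theta(s)\le v_\theta(t)$ says that $Q(s)\le G(s)$. Hence $Q(0)\le1$ and $Q'=-G\le-Q$ almost everywhere, so $Q(s)\le e^{-s}$. In particular,
$$G(t)\le e^{-t},\qquad\text{and if }t>\ell,\quad G(\ell)\le Q(\ell-1)\le e^{1-\ell}=\frac1{4K^2}.\tag{6}$$

**Step 2: A random menu.** Let $U$ be uniform on $(0,1)$, and define
$$\psi(t)=\frac{1-e^{-t}}{2\varepsilon}+\frac t2,\qquad S=\{T\in(0,\ell):\psi(T)\in U+\mathbb Z\}\cup\{\ell\}.$$
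Since $\psi(\ell)\le K-1$, we have $|S|\le K$.

Move each TTL $t>\ell$ of $x$ down to $\ell$. This adds no memory and, by (6), loses at most $1/(4K^2)$ in total hit value.

Move each TTL $t\in(0,\ell]$ up to the least $t^+\in S$ with $t^+\ge t$. This loses no hits. Put $a=e^{-t}/(2\varepsilon)$. For $0\le z\le1/a$,
$$\psi(t+z)-\psi(t)\ge a\big(z-z^2/2\big)+z/2\ge az.$$
Thus $\mathbb P(t^+-t>z)\le(1-az)_+$ for all $z\ge0$, and $\mathbb E[t^+-t]\le1/(2a)=\varepsilon e^t$.

The added memory per unit mass is at most $G(t)(t^+-t)$, whose mean is at most $\varepsilon$ by (6). Some value of $U$ therefore gives a feasible plan. Its hit value is at least $h(x^\circ)-\varepsilon-1/(4K^2)$. ∎

### B.4. Proof of Proposition 3

Fix one workflow of a step instance and a positive price, and rescale time so that the price is one. By (3), the function $V(p)=\max_T\{pA(T)-T\}$ is convex and piecewise linear on $[0,1)$.

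Let its breakpoints be $0<b_1<\dots<b_n<1$, and put $b_0=0$ and $b_{n+1}=1$. Let $T_i\in\mathcal T$ be optimal on $[b_i,b_{i+1})$, so that $0=T_0<\dots<T_n$. With $a_i=A(T_i)-A(T_{i-1})>0$, we have
$$T_i-T_{i-1}=b_ia_i,\qquad v_p(T_i)-v_p(T_{i-1})=a_i(p-b_i).\tag{7}$$

**Lemma B.3 (A Bound on Total Curvature).** $\displaystyle\sum_{i=1}^na_i\sqrt{1-b_i^2}\le\frac\pi2.$

*Proof.* Let $\hat A$ interpolate $A$ linearly at $T_0,\dots,T_n$. Both $T_{i-1}$ and $T_i$ maximize $b_iA(T)-T$, so $A\le\hat A$ on $[0,T_n]$. Define
$$y(T)=\hat A(T)-\int_0^Te^{s-T}\hat A(s)\,ds.$$
Inverting the definition of $A$ gives $F(T)=A(T)-\int_0^Te^{s-T}A(s)\,ds$. Therefore $y(T_n)\le F(T_n)\le1$.

The function $y$ is continuous, with $y(0)=0$ and $y'=1/b_i-y$ on $(T_{i-1},T_i)$. This derivative is positive whenever $y\le1$. If $y$ reached one before $T_n$, it would exceed one at $T_n$. Hence $0\le y<1$ on $[0,T_n)$.

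The identity $(1-by)^2-(1-b^2)(1-y^2)=(b-y)^2$ now gives
$$(\arcsin y)'=\frac{1-b_iy}{b_i\sqrt{1-y^2}}\ge\frac{\sqrt{1-b_i^2}}{b_i}\qquad\text{on }(T_{i-1},T_i).$$
Integrate over these intervals, whose lengths are $b_ia_i$, and sum. ∎

**Lemma B.4 (A Staircase Inequality).** *Let $\chi:[0,\ell]\to[0,\infty)$ be nondecreasing and 1-Lipschitz, with $\chi(0)=0$. Put $\Phi(u)=\int_0^u\chi(1-\chi')$. Then $\int_0^\ell\Phi\le2\ell^3/27$.*

*Proof.* Integration by parts gives
$$\int_0^\ell\Phi=\int_0^\ell(\ell-u)\chi(1-\chi')\,du=\int_0^\ell\Big[(\ell-u)\chi-\frac{\chi^2}2\Big]du.$$
The last integrand increases in $\chi$ below $\ell-u$ and decreases above it.

Let $u_0$ solve $\chi(u_0)=\ell-u_0$, and call this value $a$. Then $a\le u_0$. For $u\le u_0$ we have $\chi(u)\le\min\{u,a\}\le\ell-u$. For $u\ge u_0$ we have $\chi(u)\ge a\ge\ell-u$.

Replacing $\chi(u)$ by $\min\{u,a\}$ therefore does not decrease the integral. The resulting value is $a(\ell-a)^2/2$, which is largest at $a=\ell/3$. ∎

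**Lemma B.5 (A Menu for One Workflow).** *For $0<d\le1$, there is a random menu $S\subseteq\mathcal T$ with $|S|\le\pi/d+108/\sqrt d+4$ whose expected regret is at most $(1+\sqrt d)\,d^2/54$ for every $p\in[0,1)$.*

*Proof.* Put $\gamma_i=\arcsin b_i$ and $z_i=a_i\cos\gamma_i$. Draw a staircase over $[0,\pi/2]$ with a vertical *riser* of height $z_i$ at abscissa $\gamma_i$, for $1\le i\le n$. Label the horizontal *tread* over $[\gamma_i,\gamma_{i+1})$ with $T_i$. By Lemma B.3, the staircase has length at most $\pi$. Extend its first and last treads to infinite rays.

Place marks along the path at arc-length spacing $d$, with a uniformly random offset. A mark on a tread selects that tread. A mark on a riser selects the tread at its nearer end. At most $\pi/d+3$ treads are selected in this way.

Also select the treads over the abscissas $\pi/2-\sqrt d+kd/108$, for those integers $k\ge0$ for which the abscissa is below $\pi/2$. This adds at most $108/\sqrt d+1$ treads. Let $S$ consist of the positive labels of all selected treads.

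Locate $p=\sin\gamma$ on the tread over $\gamma$. By (7), the regret of another tread's label is
$$\sum_jz_j\frac{|\sin\gamma_j-\sin\gamma|}{\cos\gamma_j},\tag{8}$$
where the sum runs over the risers between the two treads. Call $\sum_jz_j|\gamma_j-\gamma|$ the corresponding *area cost*. A term of (8) with $\gamma_j\le\gamma$ is at most its area term, by concavity of the sine. A term with $\gamma_j>\gamma$ is at most $\cos\gamma/\cos\gamma_j$ times its area term.

**Case 1: $\gamma\le\pi/2-\sqrt d$.** Use the tread selected by the nearest mark. Conditionally on the side on which this mark lies, its arc distance is uniform on $[0,d/2]$.

Fix that side, and let $\chi(u)$ be the horizontal distance covered after arc length $u$. If the mark lies on a tread at distance $u$, its area cost is the quantity $\Phi(u)$ of Lemma B.4. Along a riser, $\Phi$ is linear and nondecreasing. There the area cost equals the initial value of $\Phi$ on the first half and the final value on the second half.

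Over any initial part of a riser, the integral of the area cost is thus at most that of $\Phi$. Lemma B.4 bounds the expected area cost by
$$\frac2d\cdot\frac{2(d/2)^3}{27}=\frac{d^2}{54}.$$
Every riser in (8) satisfies $|\gamma_j-\gamma|\le d/2$. Because $\sin u/u$ decreases on $(0,\pi/2]$, for $\gamma_j>\gamma$ we have
$$\frac{\cos\gamma}{\cos\gamma_j}\le\frac{\pi/2-\gamma}{\pi/2-\gamma_j}\le\frac{\sqrt d}{\sqrt d-d/2}\le1+\sqrt d.$$

**Case 2: $\gamma>\pi/2-\sqrt d$.** Use the last selected tread at or before the tread of $p$. Because of the additional selections, each intervening riser has $0\le\gamma-\gamma_j\le d/108$.

No mark lies strictly between the midpoint of the first intervening riser and the location of $p$. That arc has length at most $d$, so the intervening risers have total height at most $2d$. The regret is at most $2d\cdot d/108=d^2/54$. ∎

We now restore the memory constraint. Order the types by workflow, and within each workflow by $p_\theta$. An *assignment* maps each type to one TTL in $\mathcal T$, and so defines a plan. A *run* is a maximal interval of types on which the assignment is constant. The next lemma uses a vertex argument of Shapley–Folkman type.

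**Lemma B.6 (Splicing).** *Suppose that, for every $\nu>0$, some assignment $\sigma$ with at most $P$ runs satisfies*
$$h(\sigma)-\nu m(\sigma)\ge\sum_\theta w_\theta V^\nu_\theta-\varepsilon.$$
*Then some feasible plan with at most $P+4\sqrt P+2$ menu entries has hit value at least $h(x^\circ)-\varepsilon$.*

*Proof.* Maximize $h$ subject to $m\le C$ over mixtures of the finitely many assignments with at most $P$ runs. The zero assignment is feasible. By linear programming duality, the optimum is
$$\inf_{\nu>0}\Big\{\nu C+\max_\sigma\big(h(\sigma)-\nu m(\sigma)\big)\Big\},$$
which is at least $h(x^\circ)-\varepsilon$ by (2). A basic optimal solution mixes two assignments $\sigma^1,\sigma^2$, possibly equal, with weights $\beta$ and $1-\beta$.

The common refinement of their runs has at most $2P$ intervals. Collect these into $B\le2\sqrt P+1$ consecutive groups, each with at most $q=\lceil\sqrt P\rceil$ intervals. Let $k_g^i\le q$ be the number of runs of $\sigma^i$ within group $g$. Then $\sum_gk_g^i\le P+B-1$ for $i=1,2$.

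In group $g$, let a fraction $y_g\in[0,1]$ of the mass follow $\sigma^1$ and the rest follow $\sigma^2$. Maximize the hit value subject to $m\le C$ and
$$\sum_g\big(y_gk_g^1+(1-y_g)k_g^2\big)\le P+B-1.$$
The choice $y_g\equiv\beta$ is feasible, so the optimum is at least $h(x^\circ)-\varepsilon$.

There are only two constraints besides the bounds on $y$. An optimal vertex therefore has at most two fractional coordinates. An integral group uses no more TTLs than its term in the sum, and a fractional group uses at most $q$ more. The total is at most $P+B-1+2q\le P+4\sqrt P+2$. ∎

*Proof of Proposition 3.* Fix $d\in(0,1]$ and put $n_d=\pi/d+108/\sqrt d+5$. At any positive price, average Lemma B.5 over the types of each workflow. This gives one deterministic menu per workflow, with total weighted regret at most $\varepsilon=(1+\sqrt d)d^2/54$.

Assign each type the smallest of its best TTLs among zero and its workflow's menu. Values are affine in $p$, so the values of $p$ that choose a given TTL form an interval. The assignment therefore has at most $P=\lfloor Jn_d\rfloor$ runs.

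By Lemma B.6, a loss of $\varepsilon$ is achievable whenever $n_d+4\sqrt{n_d}+2\le K/J$. For large $K/J$, this holds with some
$$d=\frac{\pi J}K\Big(1+O\big(\sqrt{J/K}\big)\Big).$$
For bounded $K/J\ge1$, the claim follows from $\Gamma\le1$ by enlarging the implied constant. ∎

## Appendix C. Proofs of Results in Section 6

Throughout this appendix, the price is one.

### C.1. Realizing Prescribed Types in the MCM

**Lemma C.1.** *Let $F_1,\dots,F_J$ be distribution functions with finite support in $(0,\infty)$, and let $p_1,\dots,p_n\in(0,1)$. Define $v_{c,i}$ and $\rho_{c,i}$ from $H_{c,i}=p_iF_c$. Then*
$$\Gamma(J,K)\ge\inf_{|S|\le K}\frac1{J(n+1)}\sum_{c=1}^J\sum_{i=1}^n\rho_{c,i}(S).$$

*Proof.* Give each workflow at most $n+1$ turns, with continuation probabilities $p_1,\dots,p_n,0$. Then $s_j=p_1\cdots p_{j-1}$ is strictly decreasing. Put $r_j=R/s_j$, with $R$ so large that $r_1\ge1$ and $r_{j+1}-r_j\ge1$ for $j\le n$. There are bounded positive integer increments with these cumulative means. Give all workflows the same rate $\lambda$. Every type now has weight $w=1/(J(n+1))$.

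To make the IAT distributions Lipschitz, spread each atom uniformly over the interval of length $\xi$ that precedes it. Here $\xi$ is smaller than every support point. The new distribution satisfies $F_c(t)\le F_c^\xi(t)\le F_c(t+\xi)$. By (3), the new values satisfy
$$v_{c,i}(T)\le v^\xi_{c,i}(T)\le v_{c,i}(T+\xi)+\xi,\qquad v_{c,i}^\xi(0)=0.$$

Let $x$ assign each nonterminal type a maximizer of $v_{c,i}$, and assign terminal types TTL zero. If all these TTLs are zero, the lemma is trivial. Otherwise choose $\lambda$ so that $C=m(x)$ in the smoothed instance. Proposition 1(b) gives
$$h^{\rm on}\ge h(x)\ge C+w\sum_{c,i}V_{c,i}.$$
Terminal types have nonpositive value at every TTL, so Proposition 1(c) gives
$$h^K\le C+\xi+\sup_{|S|\le K}w\sum_{c,i}\max_{T\in S\cup\{0\}}v_{c,i}(T).$$
Subtract, and let $\xi\to0$. ∎

Both constructions use distributions of the following form, which we call *combs*. Take numbers
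$$0=t_0<\dots<t_n,\qquad0=f_0<\dots<f_n<1,\qquad0<b_1<p_1<b_2<\dots<b_n<p_n<1$$
that satisfy
$$f_i-f_{i-1}=(t_i-t_{i-1})\Big(\frac1{b_i}-f_{i-1}\Big).\tag{9}$$
Choose $t_{n+1}>\max\{t_n,1/(1-p_n)\}$. Let $F=f_i$ on $[t_i,t_{i+1})$, and let $F=1$ from $t_{n+1}$ onward.

By (9), $a_i:=A(t_i)-A(t_{i-1})=(t_i-t_{i-1})/b_i$. Hence $v_p(t_i)-v_p(t_{i-1})=a_i(p-b_i)$. On $[t_i,t_{i+1})$, the function $v_p$ decreases at rate $1-pf_i$. For $T\ge t_{n+1}$ and $p\le p_n$, we have $v_p(T)\le1-(1-p)T<0=v_p(t_0)$.

It follows that $t_i$ is optimal for $p_i$, and that
$$V(p_i)-v_{p_i}(T)\ \ge\ \begin{cases}(1-p_if_i)(T-t_i),&T\in[t_i,t_{i+1}),\\[0.5ex]\Delta_i:=\min\{a_i(p_i-b_i),\ a_{i+1}(b_{i+1}-p_i)\},&\text{otherwise.}\end{cases}\tag{10}$$
For $i=n$, the second entry of the minimum is omitted.

### C.2. Proof of Proposition 4(a)

**The comb.** Put $n+1=\lceil3K/(2J)\rceil$ and $d=\pi/(2(n+1))$. Since $J^2/K\to0$, we have $n\to\infty$ and $Jd\to0$. Set
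$$f_i=p_i=\sin(id),\qquad b_i=\sin\big((i-\tfrac12)d\big),$$
and define the $t_i$ by (9). Then $a_i=(f_i-f_{i-1})/(1-b_if_{i-1})$.

Fix $\eta\in(0,1/6)$, and call $i$ *central* if $\eta\le i/(n+1)\le1-\eta$. Uniformly over central $i$,
$$a_i\sim a_{i+1}\sim\frac d{\cos(id)},\qquad p_i-b_i\sim b_{i+1}-p_i\sim\frac d2\cos(id).$$
So, eventually, $\Delta_i\ge\Delta:=(1-\eta)d^2/2$ for all central $i$.

There is also a constant $g=g(\eta)>0$ such that, eventually, every central $i$ satisfies
$$1-p_if_i\ge g,\qquad t_{i+1}-t_i\ge gd,\qquad V(p_i)\ge g.$$
The first two bounds follow from $1-p_if_i=\cos^2(id)$ and $t_{i+1}-t_i=b_{i+1}a_{i+1}$. For the third, use $a_k\ge f_k-f_{k-1}$ and $b_k\le f_k$ to obtain
$$V(p_i)=\sum_{k\le i}a_k(p_i-b_k)\ge f_{\lfloor i/2\rfloor}\big(p_i-f_{\lfloor i/2\rfloor}\big).$$

**The workflows.** Put $\omega=d^2/g$, and let workflow $c$ use $F_c(t)=F(t-c\omega)$. Then $v_{c,i}(T+c\omega)=v_{p_i}(T)-c\omega$ for $T\ge0$, and $v_{c,i}\le0$ on $[0,c\omega)$.

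Because $Jd\to0$, eventually $(J+1)\omega<gd$ and $g-J\omega\ge\Delta$. Also $g\omega\ge\Delta$. By (10), a central type $(c,i)$ therefore has regret at least $\Delta$ at every TTL, including zero, outside the interval
$$[\,t_i+c\omega,\ t_i+(c+1)\omega\,).$$

**The count.** These intervals are pairwise disjoint, so a menu of size $K$ meets at most $K$ of them. There are at least $J((1-2\eta)(n+1)-1)$ central types, and $K\le\frac23J(n+1)$. Lemma C.1 gives
$$\Gamma(J,K)\ge\Big(\frac13-2\eta-\frac1{n+1}\Big)(1-\eta)\frac{d^2}2.$$
Since $d\sim\pi J/(3K)$, letting $\eta\to0$ proves the claim. ∎

### C.3. Proof of Proposition 4(b)

By monotonicity in $J$, we may replace $J$ by $\min\{J,K\}$. This preserves $J^2/K\to\infty$. Put $n=\lceil K^{3/4}J^{-1/2}\rceil$. Then
$$n\to\infty,\qquad Jn/K\to\infty,\qquad n^2/K\to0.$$

**The combs.** Fix $\eta\in(0,1/3)$, and set
$$\ell=\ln(1/\eta),\qquad\kappa=\eta^2/\ell<1,\qquad\zeta=\frac{1-\eta}{J(n+1)}.$$
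For $1\le c\le J$ and $1\le i\le n$, define
$$u_{c,i}=\zeta(iJ+c),\qquad t_{c,i}=-\ln(1-u_{c,i})\le\ell,$$
$$\frac1{b_i}=1+\kappa\,\frac{n+1-i}{n+1},\qquad\frac1{p_i}=1+\kappa\,\frac{n+\frac12-i}{n+1}.$$

For each workflow, define the $f_i$ by (9), suppressing the index $c$. The increments $\delta_i=t_i-t_{i-1}$ satisfy
$$\frac1{2(n+1)}\le\delta_i\le\frac2{\eta(n+1)}.$$
Equation (9) can be written as $1-f_i=(1-f_{i-1})(1-\delta_i)-\delta_i(1/b_i-1)$. For large $n$, induction gives
$$1-f_i\ge\prod_{k\le i}(1-\delta_k)-\kappa\ell\ge(1-\eta)e^{-t_i}-\eta^2\ge(1-2\eta)e^{-t_i}.\tag{11}$$
In particular $f_i<1$, and then (9) shows that the $f_i$ increase. Each workflow thus has a valid comb.

We have $a_i\ge\delta_i$. Since all $b_i$ and $p_i$ are at least $1/2$, the gaps $p_i-b_i$ and $b_{i+1}-p_i$ are at least $\kappa/(8(n+1))$. Eventually, therefore,
$$\Delta_i\ge\frac{\kappa}{16(n+1)^2}\ge\frac1K.$$

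**The count.** Fix a menu $S$ with $|S|\le K$. Let $y_{c,i}$ be the distance from $u_{c,i}$ to the next point of $\{1-e^{-T}:T\in S\}$ at or above it, or $\infty$ if there is none. For $T\ge t$ we have $e^{-t}(T-t)\ge e^{-t}-e^{-T}$. So (10) and (11) give
$$\rho_{c,i}(S)\ge(1-2\eta)\min\{1/K,\ y_{c,i}\}.$$

The $Jn$ points $u_{c,i}$ are distinct and equally spaced at distance $\zeta$. Hence at most $K(z/\zeta+1)$ of them have $y_{c,i}\le z$. Using $\zeta Jn\le1$ and $Jn\ge K$, we obtain
$$\sum_{c,i}\min\{1/K,y_{c,i}\}\ge\int_0^{1/K}\Big(Jn-K-\frac{Kz}\zeta\Big)_+dz=\frac{\zeta(Jn-K)^2}{2K}.$$
Lemma C.1 now yields
$$\Gamma(J,K)\ge\frac{(1-2\eta)(1-\eta)}{2K}\Big(\frac{Jn-K}{J(n+1)}\Big)^2.$$
The last factor tends to one. Letting $\eta\to0$ completes the proof. ∎
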